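# The Price of Polynomial Time in Multi-Objective Bandit Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification in bandits with many objectives has a known optimal sample complexity, the characteristic time multiplied by $\log(1/\delta)$, but the methods that attain it rely on exponential-time computations. We determine what is lost when the learner must run in polynomial time. For Pareto set identification with $K$ Gaussian arms, the loss is a factor $(1\pm o(1))\log K$: a linear-programming algorithm achieves it, and no smaller leading constant is possible unless $\mathsf{NP}=\mathsf{RP}$. With correlated objectives, the loss can be nearly linear in $K$. For few-for-many identification, the loss is arbitrarily close to one for known groups or a fixed representative budget. When the budget is part of the input, uniform sampling is optimal up to a constant among polynomial-time bicriteria algorithms, even on instances with a constant gap.

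## 1 Introduction

A learner that compares options on many criteria usually wants a set of them. It may want every nondominated arm, as in *Pareto set identification* (Auer et al., 2016). It may instead want a few arms that together serve all objectives, as in *few-for-many identification* (Xue et al., 2026a). In both cases, error probability $\delta$ requires about $T^\star(\mu)\log(1/\delta)$ pulls, where $T^\star(\mu)$ is the characteristic time of the instance (Garivier and Kaufmann, 2016).

The obstacle to attaining this bound is computation. With $K$ arms, $M$ objectives and $p$ Pareto-optimal arms, the optimal algorithm of crepon et al. (2024) takes time $O(Kp^M)$ per round. Gap-based algorithms are fast, but their bounds can exceed the optimum by a factor $\Omega(K)$. For few-for-many identification, Xue et al. (2026a) give an adaptive method that enumerates all candidate sets, an optimal method that needs oracles, and a polynomial-time method that samples uniformly. They leave open whether statistical and computational efficiency can be combined.

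We answer this question for both problems. Say that a polynomial-time algorithm has *ratio* $\alpha$ if it uses at most $\alpha T^\star(\mu)\log(1/\delta)$ pulls in expectation, plus a polynomial term independent of $\delta$. Our contributions are the following, with all lower bounds assuming $\mathsf{NP}\ne\mathsf{RP}$.

- For every Gaussian identification problem with a single correct answer, we show that the best ratio equals the approximation threshold of an offline optimization problem (Theorem 1).
- For Pareto set identification, the best ratio is $(1\pm o(1))\log K$ (Theorems 2 and 4). With correlated noise of condition number $\kappa$, it is $\kappa$ up to a logarithmic factor (Theorem 5).
- For few-for-many identification, every ratio above one is attainable for known groups or a fixed budget (Theorem 3). For general budgets, no polynomial ratio is attainable, and a bicriteria relaxation does not restore adaptivity (Theorem 6).

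**Related Work.** Our notion of efficiency follows Tzeng et al. (2023), who show that combinatorial semi-bandits have no computational-statistical gap. Brukhim et al. (2025) prove hardness of bandit learning for a specially constructed reward class, whereas our arms are unstructured.

Gap-based Pareto algorithms are due to Auer et al. (2016) and Kone et al. (2023). Besides crepon et al. (2024), asymptotic optimality is obtained by Kone et al. (2025), whose stopping rule draws at least order $1/\delta$ posterior samples, and by Xue et al. (2026b), who solve the allocation problem exactly in each round. Das et al. (2025) state the question of optimality in time polynomial in $K$ and $M$, as an extension of an open problem of crepon et al. They give a fast method whose optimality is asymptotic and is measured against a different characteristic time, defined through scalar projections of the rewards. It therefore does not conflict with our lower bounds.

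Our algorithm uses the explore-then-verify design of Karnin (2016) and Chen et al. (2017); see also Tuynman and Degenne (2025). The analysis of our Pareto program uses greedy dual fitting (Chvátal, 1979; Hochbaum, 1982). The proof of Theorem 6 prunes a list of witness prefixes, a classical device in complexity theory (Ogiwara and Watanabe, 1991).

## 2 Preliminaries

Logarithms are natural, $[x]_+=\max\{x,0\}$, and $H_K=\sum_{j\le K}1/j$. An instance is a matrix $\mu\in\mathbb R^{K\times M}$ with $K\ge2$. Pulling arm $a$ returns an independent draw from $\mathcal N(\mu_a,\Sigma)$. We take $\Sigma=I$ unless stated otherwise. In general, $\Sigma$ is known and rational, with $I/K\preceq\Sigma\preceq I$.

For $n\in\mathbb R_+^K$, write $|n|=\sum_an_a$ and $\|x\|_n^2=\sum_an_a\,x_a^\top\Sigma^{-1}x_a$. When $\Sigma=I$,
$$\max_{a,m}|x_{a,m}|\le h\quad\Longrightarrow\quad\|x\|_n\le h\sqrt{M|n|}.\tag{1}$$

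**Pareto Set Identification.** Arm $b$ dominates arm $a$ if $\mu_b\ge\mu_a$ coordinatewise and $\mu_b\ne\mu_a$. The correct answer is the set $P(\mu)$ of undominated arms.

**Few-for-Many Identification.** Given rational weights $\lambda_m>0$, the loss of a set of arms is
$$\Phi(S)=\max_m\lambda_m\Big(\max_{a\in[K]}\mu_{a,m}-\max_{a\in S}\mu_{a,m}\Big).$$
With *latent groups* and a budget $L<K$, an answer is correct if it minimizes $\Phi$ over the family $\mathcal S_L$ of sets of size $L$. We write $\Delta_{L,\min}$ for the difference between the losses of the second-best and best sets. With *known groups*, the objectives are partitioned, and the problem with $L=1$ must be solved on every part.

**Certificates.** Let $\operatorname{Alt}(A)\subseteq\mathbb R^{K\times M}$ be the set of instances on which answer $A$ is incorrect. We assume that answers have polynomial length and that each $\operatorname{Alt}(A)$ meets $[0,1]^{K\times M}$. Both hold for the problems above.

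A *certificate* for $\theta$ is a pair $(A,n)$ such that
$$\|\nu-\theta\|_n^2\ge2\qquad\text{for all }\nu\in\operatorname{Alt}(A).$$
The same inequality then holds on the closure of $\operatorname{Alt}(A)$. The characteristic time $T^\star(\theta)$ is the least cost $|n|$ of a certificate, and is infinite if there is none.

By homogeneity, this is the usual max–min definition (Garivier and Kaufmann, 2016), in the form of Degenne and Koolen (2019) when several answers are correct. For $\theta\in[0,1]^{K\times M}$, an alternative in the cube shows that $T^\star(\theta)\ge2/M$ if $\Sigma=I$, and $T^\star(\theta)\ge2/(KM)$ in general.

**Efficient Algorithms.** An algorithm is a probabilistic Turing machine that reads the binary digits of rewards on demand. Let $\tau$ be its number of pulls. It is *$\delta$-correct* if, on every instance, it stops with an incorrect answer with probability at most $\delta$. It is *efficient* if, after $t$ pulls, it reaches its next pull or stops within time polynomial in $K$, $M$, $t$, its input length, and the lengths of the integer parts of the rewards seen.

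An efficient, $\delta$-correct algorithm has *ratio* $\alpha=\alpha(K)$, where $1\le\alpha\le\operatorname{poly}(K)$, if some polynomial $p$ satisfies
$$\mathbb E_\mu[\tau]\le\alpha\,T^\star(\mu)\log(1/\delta)+p\big(K,M,T^\star(\mu)\big)\tag{2}$$
for all $\delta<1/2$ and all $\mu\in[0,1]^{K\times M}$ with $T^\star(\mu)<\infty$.

Some bound on the remainder is needed, since an algorithm could otherwise hide exponential computation behind an exponentially long burn-in. Allowing a remainder $p\cdot\log^{1-c}(1/\delta)$ changes the ratio by an arbitrarily small amount, by Young's inequality.

Throughout, $\eta\in(0,1]$ is an arbitrary rational constant.

## 3 Polynomial-Time Identification Algorithms

We first reduce identification to the offline search for a cheap certificate. We then carry out that search for each problem.

### 3.1 Planning and Verification

An *$\alpha$-planner* receives a rational $\theta\in[0,1]^{K\times M}$, an integer $t$, and an error probability $\zeta$. It runs in time polynomial in $t$ and its input length. With probability at least $1-\zeta$, both of the following hold:

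- it returns either FAIL or a certificate for $\theta$;
- if $T^\star(\theta)\le t$, it returns a certificate of cost at most $\alpha T^\star(\theta)$.

Algorithm 1 plans at an estimate $\theta$ and then tests whether fresh samples stay close to $\theta$. This test involves no optimization over alternatives.

> **Algorithm 1: Plan-and-Verify**
>
> Set $\xi=\eta/20$, and choose an integer $\ell\in[\log(1/\delta),\log(1/\delta)+2]$. For $r=1,2,\ldots$, with $h_r=2^{-r}$:
>
> 1. Pull every arm $8\cdot4^r(3r+\lceil\log_2(2KM)\rceil)$ times. Compute the means of these pulls to accuracy $h_r/2$, and clip them to $[0,1]$ to obtain $\theta$.
> 2. Call the planner on $\theta$ with $t=4^r$ and $\zeta=16^{-r}\delta$. Go to the next phase unless it returns $(A,n)$ with $|n|\le\xi^24^r/M$.
> 3. Set $s_r=\dfrac{\ell+r+1}{(1-4\xi)^2}+\dfrac{2(KM+6r)}{\xi^2}$. Pull each arm $a$ another $\lfloor s_rn_a\rfloor+1$ times. Let $\widetilde\mu$ be the means of these pulls, computed to accuracy $h_r$.
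> 4. If $\|\widetilde\mu-\theta\|_n\le3\xi$, return $A$.

**Theorem 1 (Identification is equivalent to planning).**

*(a) Let $\Sigma=I$. Given an $\alpha$-planner, Algorithm 1 is efficient and $\delta$-correct. For $\mu\in[0,1]^{K\times M}$ with $T=T^\star(\mu)<\infty$,*
$$\mathbb E_\mu[\tau]\le(1+\eta)\,\alpha T\log\frac1\delta+O\!\left(\frac{\alpha KMT}{\eta^2}\log\frac{\alpha KM(1+T)}{\eta}\right).$$

*(b) Suppose that every instance has exactly one correct answer, and allow general $\Sigma$. If some algorithm has ratio $\alpha$, then there is a $(1+\eta)\alpha$-planner.*

Part (a) gives all our algorithms. Part (b) lets us prove lower bounds without assumptions on the sampling or stopping rule.

### 3.2 A Linear Program for the Pareto Set

Let $P=P(\theta)$. The Pareto set can change in two ways: two arms of $P$ become comparable, or an arm $a\notin P$ escapes domination by all of $P$. In the second case, each $b\in P$ must be assigned an objective on which $a$ catches up with it. Raising $a$ on one objective is paid for once and helps against many arms, while lowering $b$ is paid for separately. This is a facility location problem, and the dual of its linear relaxation is linear in the allocation $n$ as well.

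Fix a grid $Y=\{0,h,2h,\ldots,1\}$. The costs of raising and lowering entry $(a,m)$ to level $y$ are
$$c_a^\uparrow(m,y)=[y-\theta_{a,m}]_+^2,\qquad c_a^\downarrow(m,y)=[\theta_{a,m}-y]_+^2.$$
The planner minimizes $|n|$ over $n\ge0$ and prices $\pi_{a,b}$, subject to
$$\sum_m\min_{y\in Y}\big\{n_ac_a^\downarrow(m,y)+n_bc_b^\uparrow(m,y)\big\}\ge2\qquad(a,b\in P,\ a\ne b),\tag{3}$$
$$\sum_{b\in P}\pi_{a,b}\ge2\qquad(a\notin P),\tag{4}$$
$$\sum_{b\in P}\big[\pi_{a,b}-n_bc_b^\downarrow(m,y)\big]_+\le n_ac_a^\uparrow(m,y)\qquad(a\notin P,\ m\in[M],\ y\in Y).\tag{5}$$
With one auxiliary variable for each minimum and each positive part, this is a linear program of size $\operatorname{poly}(K,M,1/h)$.

**Theorem 2 (Pareto set identification).**

*(a) There is an efficient, $\delta$-correct algorithm with*
$$\mathbb E_\mu[\tau]\le(1+\eta)H_K\,T^\star(\mu)\log\frac1\delta+\widetilde O\!\left(\frac{KM\,T^\star(\mu)}{\eta^2}\right).$$

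*(b) The factor $H_K$ can be removed by multiplying the running time by $(2/\eta)^{O(M)}$. In particular, ratio $1+\eta$ is attainable when $M=O(\log K)$.*

The gap-based complexity of Auer et al. (2016) can be as large as $KT^\star(\mu)/16$ (Appendix D), so part (a) improves the worst-case guarantee from linear to logarithmic in $K$. Part (b) removes $M$ from the exponent of $p$ in the running time of crepon et al. (2024), at the cost of a factor $1+\eta$ in samples.

### 3.3 Few-for-Many Identification Without Oracles

Once a competing set and a loss threshold are fixed, the cost of making the competitor better separates across objectives. This gives a nearly exact planner.

**Theorem 3 (Few-for-many identification).** *For known groups, and for latent groups with any fixed $L$, there is an efficient, $\delta$-correct algorithm with*
$$\mathbb E_\mu[\tau]\le(1+\eta)\,T^\star(\mu)\log\frac1\delta+\widetilde O\!\left(\frac{KM\,T^\star(\mu)}{\eta^2}\right).$$
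*The running time depends on $L$ through a factor $K^{O(L)}$.*

Unlike the guarantee for AFM-TaS in Xue et al. (2026a), this bound needs no oracle, holds in expectation at every confidence level, and allows several optimal sets.

## 4 Computational Lower Bounds

The results of this section apply even to algorithms whose guarantees hold only for sufficiently large $K$.

**Theorem 4 (The logarithmic loss is necessary).** *Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm for Pareto set identification has ratio $(1-\eta)\log K$.*

Theorems 2 and 4 match, including the leading constant. On the hard instances, all gaps are inverse-polynomial and the Pareto set is easy to find. What the learner cannot do efficiently is recognize that its evidence already suffices.

**Theorem 5 (Correlated objectives).** *There is a universal constant $c>0$ with the following property. Fix $\beta<1$, and let $\kappa=\kappa(K)\in[1,K^\beta]$ be an integer computable in polynomial time. For Pareto set identification over all known covariances $I/\kappa\preceq\Sigma\preceq I$, ratio $(1+\eta)\kappa H_K$ is attainable. Ratio $c\kappa$ is not attainable unless $\mathsf{NP}=\mathsf{RP}$.*

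The upper bound ignores the correlations. In the worst case, an efficient learner therefore gains at most a logarithmic factor from knowing them, although they can reduce $T^\star$ by a polynomial factor.

We finally consider latent groups with $L$ part of the input. Take unit weights and $\lceil H_ML\rceil\le K/2$. A *bicriteria algorithm* is one that is $\delta$-correct when the correct answers are the nonempty sets with
$$|\widehat S|\le K/2,\qquad\Phi(\widehat S)\le\min_{S\in\mathcal S_L}\Phi(S)+\epsilon.$$
BiAFM-Greedy (Xue et al., 2026a) is such an algorithm. It samples uniformly and uses $K\lceil32\epsilon^{-2}\log(2KM/\delta)\rceil$ pulls.

**Theorem 6 (Uniform sampling is optimal in polynomial time).** *Let $\epsilon=\epsilon(K)\in(0,1/4]$ be rational and computable in polynomial time, with $1/\epsilon\le\operatorname{poly}(K)$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient bicriteria algorithm satisfies*
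$$\mathbb E_\mu[\tau]\le\frac{K}{100\,\epsilon^2}\log\frac1\delta+\operatorname{poly}(K,M)$$
*for all $\delta<1/2$ and all $\mu\in[0,1]^{K\times M}$ with $\Delta_{L,\min}\ge1/2$.*

On these instances, the exponential-time AFM-Elim of Xue et al. (2026a) finds the exact optimum with $O(K\log(KM/\delta))$ pulls, independently of $\epsilon$. Moreover, $T^\star(\mu)\le128K$, because moving every mean by less than $1/8$ preserves the optimum. An exact algorithm is a bicriteria algorithm for every $\epsilon$, so Theorem 6 also excludes every polynomial ratio for exact identification.

## 5 Conclusion and Future Work

Polynomial time costs Pareto set identification a factor $(1\pm o(1))\log K$ in samples, and more when the objectives are correlated. It costs few-for-many identification almost nothing for a fixed budget, and rules out gap-adaptive sampling for a general one.

Three questions remain. We have not optimized the additive term $\widetilde O(KMT^\star)$. The bounds in Theorem 5 differ by a factor of order $\log K$. Finally, our lower bounds are worst-case, and natural classes of instances may admit better planners.

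# Appendix

## A Proof of Theorem 1

### A.1 From planners to algorithms

Let $\widehat\mu$ be the exact means of the pulls in Step 3. Whenever that step is reached, $h_r\sqrt{M|n|}\le\xi$, so (1) gives $\|\widetilde\mu-\widehat\mu\|_n\le\xi$.

Given the past, $\sqrt{s_r}\,\|\widehat\mu-\mu\|_n$ is at most the norm of a standard Gaussian vector in $\mathbb R^{KM}$. Hence
$$\mathbb P\Big(\sqrt{s_r}\,\|\widehat\mu-\mu\|_n\ge\sqrt{KM}+\sqrt{2x}\Big)\le e^{-x}.\tag{6}$$
The definition of $s_r$ gives $\xi\sqrt{s_r}\ge\sqrt{KM}+\sqrt{6r}$ and $(1-4\xi)\sqrt{s_r}\ge\sqrt{\ell+r+1}$.

**Correctness.** Suppose that the planner does not err in phase $r$ and that the algorithm returns an incorrect $A$. Then $\|\mu-\theta\|_n\ge\sqrt2$, so
$$\|\widehat\mu-\mu\|_n\ge\sqrt2-4\xi\ge\xi+\sqrt2(1-4\xi).$$
By (6), this has probability at most $\delta e^{-r-1}$. The total error probability is at most $\sum_r\delta(e^{-r-1}+16^{-r})\le\delta$.

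**Good phases.** Call phase $r$ *good* if the planner does not err, all entries of $\theta-\mu$ lie in $[-h_r,h_r]$, and $\|\widehat\mu-\mu\|_n\le\xi$ in case Step 3 is reached. By the Gaussian tail bound and (6), each condition fails with probability at most $16^{-r}$, given the earlier phases. A good phase that reaches Step 3 stops, by the triangle inequality and (1).

Let $\alpha'=\alpha/(1-\xi)^2$, and consider a good phase with $T\le\xi^24^r/M$. If $(A^\star,n^\star)$ is an optimal certificate for $\mu$, then $\|\theta-\mu\|_{n^\star}\le\xi$. Thus $(A^\star,n^\star/(1-\xi)^2)$ is a certificate for $\theta$, and $T^\star(\theta)\le T/(1-\xi)^2\le4^r$. The planner therefore returns $|n|\le\alpha'T$.

If instead $T>\xi^24^r/M$, then Step 2 admits only $|n|<T$. So every good phase that reaches Step 3 has $|n|\le\alpha'T$.

Let $r_0$ be the least $r\ge1$ with $\alpha'T\le\xi^24^r/M$. Every good phase $r\ge r_0$ reaches Step 3 and stops. Since $MT\ge2$, we have $4^{r_0}=O(\alpha MT/\eta^2)$.

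**Number of pulls.** Phase $r$ uses $O(K4^r(r+\log KM))$ pulls, plus $\ell|n|/(1-4\xi)^2$ if it reaches Step 3. A phase $r>r_0$ is reached with probability at most $3\cdot16^{-(r-1)}$. The terms of the first kind therefore have expected sum $O(K4^{r_0}(r_0+\log KM))$.

At most one good phase reaches Step 3. Hence the terms of the second kind have expected sum at most
$$\frac{\ell}{(1-4\xi)^2}\Big(\alpha'T+\sum_{r\ge1}3\cdot16^{-r}\,\frac{\xi^24^r}{M}\Big)\le\frac{(1-\xi)^{-2}+\xi^2}{(1-4\xi)^2}\,\alpha T\ell\le(1+\eta)\alpha T\ell.$$
This proves the bound. At least $4^r$ pulls precede the planner call in phase $r$, so the algorithm is efficient. ∎

### A.2 From algorithms to planners

We simulate the algorithm on $\theta$. A run with polynomially many pulls reads polynomially many reward digits. These can be generated in polynomial time with exponentially small error in total variation, which we absorb into the failure probability here and in Appendix E.

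Let $\xi=\eta/20$. We may assume that $p$ in (2) is increasing. Choose a polynomially bounded integer $\ell\ge2/\xi$ such that
$$p(K,M,t)+2K\le\frac{2\xi\ell}{KM}\le\xi\ell\,T^\star(\theta).$$
Choose a rational $\delta\in[e^{-\ell-1},e^{-\ell}]$ and a polynomially bounded integer $t_0\ge4\alpha t\ell/\xi$. Abort any run that requests more than $t_0$ pulls.

Let $q_A$ be the probability that a run returns $A$, and let $e_a$ be its expected number of pulls of arm $a$. By Hoeffding's inequality and a union bound, polynomially many runs give, with probability $1-\zeta$, estimates satisfying $|\widehat q_A-q_A|\le\xi$ and $|\widehat e_a-e_a|\le1$ for all $A$ and $a$. If some $A$ has $\widehat q_A\ge1-2\xi$, return it with
$$n_a=\frac{\widehat e_a+1}{(1-4\xi)\ell}.$$
Otherwise return FAIL.

Suppose that $(A,n)$ is returned, and let $\nu\in\operatorname{Alt}(A)$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that $\frac12\|\nu-\theta\|_e^2\ge\operatorname{kl}(\mathbb P_\theta(E),\mathbb P_\nu(E))$ for every event $E$ determined by the run. Take $E$ to be the event that $A$ is returned. Since $\operatorname{kl}(x,y)\ge x\log(1/y)-\log2$,
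$$\tfrac12\|\nu-\theta\|_e^2\ge(1-3\xi)\ell-\log2\ge(1-4\xi)\ell.$$
Thus $(A,n)$ is a certificate.

If $T^\star(\theta)\le t$, then (2) gives $\mathbb E_\theta[\tau]+2K\le(1+2\xi)\alpha T^\star(\theta)\ell$. By Markov's inequality, the correct answer has $q_A\ge1-\xi/2-\delta\ge1-\xi$. It is therefore returned, with
$$|n|\le\frac{1+2\xi}{1-4\xi}\,\alpha T^\star(\theta)\le(1+\eta)\alpha T^\star(\theta).\qquad∎$$

## B Proof of Theorem 2

### B.1 Discretization and the alternative set

**Lemma 1.** *Let $\Sigma=I$. Suppose that for every $h=2^{-j}$, a procedure running in time polynomial in $1/h$ and the input length either fails or outputs $(A,n)$, and that:*

*(i) any output satisfies $\|\nu-\theta\|_n\ge\sqrt2-h\sqrt{M|n|}$ for all $\nu\in\operatorname{Alt}(A)$;*

*(ii) if $T^\star(\theta)<\infty$, there is an output, and $|n|\le\alpha T^\star(\theta)$.*

*Then there is an $\alpha/(1-\xi)^2$-planner for every rational $\xi\in(0,1)$.*

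*Proof.* Choose the largest $h$ with $h\sqrt{M\alpha t}\le\xi$. Return FAIL if the procedure fails or $|n|>\alpha t$. Otherwise return $(A,n/(1-\xi)^2)$. This is a certificate because $(\sqrt2-\xi)/(1-\xi)\ge\sqrt2$. ∎

The next lemma is the decomposition of crepon et al. (2024), stated for closures. For distinct $a,b\in P$, let $\mathcal R_{a,b}=\{\nu:\nu_a\le\nu_b\}$. For $a\notin P$, let
$$\mathcal E_a=\{\nu:\text{ each }b\in P\text{ has some }m\text{ with }\nu_{b,m}\le\nu_{a,m}\}.$$

**Lemma 2.** *The closure of $\operatorname{Alt}(P)$ is the union of the sets $\mathcal R_{a,b}$ and $\mathcal E_a$.*

*Proof.* The union is closed. Outside it, each arm not in $P$ is strictly below an arm of $P$ in every coordinate, and no two arms of $P$ are comparable. By transitivity, $P(\nu)=P$.

Conversely, if $\nu\in\mathcal R_{a,b}$, slightly lowering row $a$ makes $a$ dominated. If $\nu\in\mathcal E_a$, slightly raising row $a$ leaves $a$ undominated by every arm of $P$. Every dominated arm is dominated by a Pareto-optimal one, so the Pareto set then differs from $P$. ∎

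### B.2 The logarithmic planner

We verify Lemma 1 for the program (3)–(5) with $\alpha=H_K$.

**Condition (i).** Let $(n,\pi)$ be feasible and $\nu\in\operatorname{Alt}(P)$. Clip each entry of $\nu$ to $[0,1]$ and round it down to $Y$, obtaining $\nu'$. This operation preserves weak inequalities, so $\nu'$ lies in one of the sets of Lemma 2. Also $|\nu'-\theta|\le|\nu-\theta|+h$ entrywise. By (1), it suffices to prove $\|\nu'-\theta\|_n^2\ge2$.

If $\nu'\in\mathcal R_{a,b}$, this follows from (3) by taking $y=\nu'_{a,m}$ in term $m$.

If $\nu'\in\mathcal E_a$, put $y_m=\nu'_{a,m}$, and choose for each $b\in P$ an objective $m(b)$ with $\nu'_{b,m(b)}\le y_{m(b)}$. By (4) and (5),
$$2\le\sum_{b\in P}\pi_{a,b}\le\sum_m\Big(n_ac_a^\uparrow(m,y_m)+\sum_{b:\,m(b)=m}n_bc_b^\downarrow(m,y_m)\Big)\le\|\nu'-\theta\|_n^2.$$

**Condition (ii).** Take an optimal certificate. Its answer is necessarily $P$; let $n$ be its allocation. We show that $H_Kn$ is feasible.

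Given levels $y_m$, replacing $\theta_{a,m}$ by $\min\{\theta_{a,m},y_m\}$ and $\theta_{b,m}$ by $\max\{\theta_{b,m},y_m\}$ produces a point of $\mathcal R_{a,b}$. Hence $n$, and therefore $H_Kn$, satisfies (3).

Now fix $a\notin P$. A *star* is a triple $(m,y,B)$ with $y\in Y$ and $\emptyset\ne B\subseteq P$. Its cost is
$$c(m,y,B)=n_ac_a^\uparrow(m,y)+\sum_{b\in B}n_bc_b^\downarrow(m,y).$$
Consider stars whose sets partition $P$. For each star, raise entry $(a,m)$ to at least $y$, and lower the entries $(b,m)$ with $b\in B$ to at most $y$. The result lies in $\mathcal E_a$, and its squared distance from $\theta$ is at most the total cost. The total cost is therefore at least $2$.

Build such a partition greedily. At each step, choose a star on the remaining arms that minimizes $c(m,y,B)/|B|$, and set $\pi_{a,b}$ to this ratio for $b\in B$. The prices sum to the total cost, so (4) holds.

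Fix any star $(m,y,B)$, and order $B$ by the time at which its arms were priced. When the $i$-th arm was priced, at least $|B|-i+1$ arms of $B$ remained. They formed an available star of cost at most $c(m,y,B)$. That arm's price is thus at most $c(m,y,B)/(|B|-i+1)$, and
$$\sum_{b\in B}\pi_{a,b}\le H_K\,c(m,y,B).$$
Taking $B=\{b:\pi_{a,b}>H_Kn_bc_b^\downarrow(m,y)\}$ gives (5) for $H_Kn$; if this set is empty, (5) is trivial.

Lemma 1 and Theorem 1(a), applied with accuracies that are small multiples of $\eta$, prove part (a). ∎

### B.3 Few objectives

Fix a rational $\xi\in(0,1)$. For $a\notin P$ and $x\in\mathbb R_+^M$, define
$$f_a(x)=n_a\|x\|_2^2+\sum_{b\in P}n_b\min_m[\theta_{b,m}-\theta_{a,m}-x_m]_+^2.$$
This is linear in $n$, and it is the squared distance from $\theta$ to a point of $\mathcal E_a$. Replace (4) and (5) by the constraints $f_a(x)\ge2$ for all $a\notin P$ and all $x$ in
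$$X=\bigcup_{\rho\in\{h,2h,4h,\ldots,1\}}\big\{x\in(\rho\mathbb Z_{\ge0})^M:\|x\|_1\le\rho M(1+2/\xi)\big\}.$$
Each scale contributes at most $(2e(1+1/\xi))^M$ points, and every certificate is feasible.

Let $n$ be feasible and $\nu\in\mathcal E_a$. After clipping $\nu$ to the cube, put $x=[\nu_a-\theta_a]_+\in[0,1]^M$, so that $f_a(x)\le\|\nu-\theta\|_n^2$. Take the smallest scale $\rho$ with $\xi\|x\|_2\le2\rho\sqrt M$, and round $x$ up to $x'\in(\rho\mathbb Z_{\ge0})^M$. Then $\|x'\|_1\le\sqrt M\|x\|_2+\rho M$, so $x'\in X$.

Either $\rho=h$ or $\rho\sqrt M<\xi\|x\|_2$. In both cases, $\|x'\|_2\le(1+\xi)\|x\|_2+h\sqrt M$. The sum in $f_a$ is nonincreasing in $x$, so
$$\sqrt2\le\sqrt{f_a(x')}\le(1+\xi)\|\nu-\theta\|_n+h\sqrt{M|n|}.$$
The sets $\mathcal R_{a,b}$ are handled as before. Multiplying the optimal $n$ by $(1+\xi)^2$ therefore satisfies Lemma 1 with $\alpha=(1+\xi)^2$ and the stated running time. Theorem 1(a) gives part (b). ∎

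## C Proof of Theorem 3

**Latent groups.** Fix a rational $\xi\in(0,1)$, put $D=\lceil KM/\xi\rceil$, and fix $A\in\mathcal S_L$. A *box* is specified by:

- a set $S\in\mathcal S_L\setminus\{A\}$, an objective $m_0$, an arm $b\notin A$, and a width $z\in h\mathbb Z\cap[0,2D+1]$;
- for each $m$, a level $y_m\in h\mathbb Z\cap[-D,D+1]$ and an arm $a_m\in S$, with $a_{m_0}\notin A$.

It consists of all $\nu$ such that
$$\max_a\nu_{a,m}\le y_m,\qquad\nu_{a_m,m}\ge y_m-\frac{\lambda_{m_0}z}{\lambda_m}\qquad(m\in[M]),$$
$$\nu_{b,m_0}\ge y_{m_0},\qquad\max_{a\in A}\nu_{a,m_0}\le y_{m_0}-z.$$
Since $z\ge0$ and $b,a_{m_0}\notin A$, each box is a nonempty product of intervals. At any of its points, slightly lowering the entries $(a,m_0)$ with $a\in A$ gives $\Phi(S)\le\lambda_{m_0}z<\Phi(A)$. So every box lies in the closure of $\operatorname{Alt}(A)$.

Minimize $|n|$ subject to $n_a\ge2/D^2$ for all $a$, and to every box having squared $\|\cdot\|_n$-distance at least $2$ from $\theta$.

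For fixed $(S,m_0,b,z)$, this squared distance is a sum over objectives of linear functions of $n$, and term $m$ depends only on $(y_m,a_m)$. All boxes sharing $(S,m_0,b,z)$ thus reduce to a single constraint on a sum of minima, as in (3). We obtain a linear program of size $K^L\operatorname{poly}(K,M,D/h)$. Solve it for every $A$ and output the cheapest solution, failing if all programs are infeasible.

For condition (ii) of Lemma 1, add $2/D^2$ to each coordinate of an optimal certificate. The result is feasible, and costs at most $(1+\xi)T^\star(\theta)$ because $T^\star(\theta)\ge2/M$.

For condition (i), let $\nu\in\operatorname{Alt}(A)$. If some entry of $\nu-\theta$ exceeds $D$ in absolute value, then $\|\nu-\theta\|_n^2\ge2$.

Otherwise, with all losses evaluated at $\nu$, choose $S$ with $\Phi(S)<\Phi(A)$. Let $m_0$ attain $\Phi(A)$, and set $z=\Phi(A)/\lambda_{m_0}$ and $y_m=\max_a\nu_{a,m}$. Let $b$ be a best arm on $m_0$, and let $a_m$ be a best arm of $S$ on $m$. The strict inequality forces $b,a_{m_0}\notin A$, and $\nu$ satisfies the box inequalities for these real parameters.

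Round $z$ and every $y_m$ up to $h\mathbb Z$. Then $\nu$ violates each inequality by at most $h$, so it is entrywise within $h$ of a box. Condition (i) follows from (1).

**Known groups.** The alternative set of a tuple is the union, over groups, of the alternative sets for $L=1$. Impose the corresponding box constraints for all groups in one program. The same two arguments apply.

Only one tuple must be examined. Indeed, suppose that two arms both minimize a group's loss at $\theta$. Slightly lowering either one's row makes it strictly worse than the other, so $T^\star(\theta)=\infty$. If there are no such ties, only the tuple of minimizers can have a certificate.

In both settings, Lemma 1 and Theorem 1(a) complete the proof. ∎

## D Proofs of Theorems 4 and 5

### D.1 A covering instance

Let $F_1,\ldots,F_J$ be sets with union $[u]$, where $u\ge2$. We define an instance with $K=u+N$ arms and $M=J+u$ objectives: one objective for each set, and one *private* objective for each element.

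There are $N$ *zero arms*, whose means are all $0$. Each $b\in[u]$ has an *element arm*. Its mean is $\epsilon$ on each set containing $b$, is $1$ on its own private objective, and is $1/2$ elsewhere. For $\epsilon\in(0,1/4]$, the Pareto set consists of the element arms.

Define
$$C=\min\big\{x^\top\Sigma^{-1}x:\ x\in\mathbb R^M,\ \text{the sets }F_j\text{ with }x_j\ge1\text{ cover }[u]\big\}.$$
When $\Sigma=I$, this is the minimum size of a cover. For large $N$, the cost of measuring the element arms is negligible, and $T^\star$ is governed by $C$.

**Lemma 3.** *Let $\xi\in(0,1/10]$, $g\ge1$, $g\epsilon^2\le1/16$ and $N\ge ug/\xi^3$. Then*
$$T^\star(\mu)\ge\frac{2N}{C\epsilon^2},\qquad\text{and}\qquad C\ge g\ \Longrightarrow\ T^\star(\mu)\le(1+4\xi)\frac{2N}{g\epsilon^2}.$$

*Proof.* Let $x$ attain $C$. Moving a zero arm $a$ to $\epsilon x$ gives a point of $\mathcal E_a$. By Lemma 2, every certificate has $n_aC\epsilon^2\ge2$. Summing over the zero arms proves the first claim.

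For the second claim, set $n_b=2/(\xi\epsilon)^2$ on element arms and $n_a=2/((1-\xi)^2g\epsilon^2)$ on zero arms. Then
$$|n|\le\big(\xi+(1-\xi)^{-2}\big)\frac{2N}{g\epsilon^2}\le(1+4\xi)\frac{2N}{g\epsilon^2}.$$
Suppose that $\|\nu-\mu\|_n^2<2$. Since $\Sigma^{-1}\succeq I$, every entry of an element arm moves by less than $\xi\epsilon\le1/8$. The private objectives therefore keep the element arms pairwise incomparable.

A zero arm $a$ satisfies $\nu_a^\top\Sigma^{-1}\nu_a<(1-\xi)^2\epsilon^2g\le1/16$, so its entries are below $1/4$. Because $g\le C$, the sets $F_j$ with $\nu_{a,j}\ge(1-\xi)\epsilon$ miss some element $b$. On every set containing $b$, we have $\nu_{a,j}<(1-\xi)\epsilon<\nu_{b,j}$. On every other objective, arm $b$ exceeds $3/8$. Hence $b$ dominates $a$.

Thus $P(\nu)=P(\mu)$, and $(P(\mu),n)$ is a certificate. ∎

*Comparison with gap-based bounds.* Take $\Sigma=I$, singleton sets, $N=u$ and $u\epsilon^2\le1/4$. Give every arm the weight $4/(u\epsilon^2)\ge16$. An alternative must close either one coordinate gap of size at least $1/2$, or $u$ gaps of size $\epsilon$ on distinct objectives. Either costs at least $2$, so $T^\star\le8/\epsilon^2$. Each zero arm has gap $\Delta_a=\max_b\min_m(\mu_{b,m}-\mu_{a,m})=\epsilon$, so $\sum_a\Delta_a^{-2}\ge KT^\star/16$.

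### D.2 Proof of Theorem 4

We use the gap form of set-cover hardness (Dinur and Steurer, 2014, Corollary 1.5, building on Feige, 1998, and Moshkovitz, 2015). For every $\xi>0$, it is NP-hard to distinguish set systems on $[u]$ that have a cover of size at most $k$ (YES) from those in which every cover has size greater than $(1-\xi)k\log u$ (NO).

Suppose that ratio $\alpha=(1-\eta)\log K$ is attainable. Fix a rational $\xi\in(0,1/10]$ with
$$(1-\eta)(1+\xi)(1+3\xi)(1+4\xi)<1-2\xi.$$
Theorem 1(b) supplies a $(1+\xi)\alpha$-planner.

We may assume that $u$ is large and $k\le u$. On a YES instance, the greedy algorithm leaves at most $k$ elements uncovered after $\lceil k\log(u/k)\rceil$ steps. It therefore finds a cover of size at most $k(\log(u/k)+2)$. If $k\ge u^{2\xi}$, this is at most $(1-\xi)k\log u$, so greedy decides the instance. We may thus assume $k<u^{2\xi}$.

Choose a rational $g$ between $(1-2\xi)k\log u$ and $(1-\xi)k\log u$. Build the covering instance with $\epsilon=1/(4\lceil g\rceil)$ and $N=\lceil ug/\xi^3\rceil$. For large $u$, we have $K\le u^{1+3\xi}$. Run the planner with $t=\lceil4N/(g\epsilon^2)\rceil$ and $\zeta=1/3$.

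By Lemma 3, on a YES instance every certificate costs at least $2N/(k\epsilon^2)$. On a NO instance, the planner returns a certificate of cost at most
$$(1+\xi)(1-\eta)(1+3\xi)\log u\cdot(1+4\xi)\frac{2N}{g\epsilon^2}<\frac{2N}{k\epsilon^2}.$$
This distinguishes the two cases with probability at least $2/3$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ (Ko, 1982). ∎

### D.3 Proof of Theorem 5

**Upper bound.** Run the algorithm of Theorem 2(a) as if $\Sigma=I$. The tail bounds in Appendix A.1 remain valid because $\Sigma\preceq I$. Its guarantee therefore holds in terms of the characteristic time for $I$. Since $\Sigma^{-1}\preceq\kappa I$, multiplying a certificate for $\Sigma$ by $\kappa$ gives a certificate for $I$. The ratio is thus at most $(1+\eta)\kappa H_K$.

**Lower bound.** Consider 3CNF formulas with $v$ variables, each occurring in exactly five of the $u=5v/3$ clauses. For some rational $c_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $c_0u$ clauses (Feige, 1998).

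Let the elements be the clauses. Each of the $2v$ literals defines the set of clauses containing it. Write $x_i,\bar x_i$ for the coordinates of the two literals of variable $i$, and define $\Sigma$ by
$$x^\top\Sigma^{-1}x=\sum_{i=1}^v\frac{(x_i-\bar x_i)^2+\kappa(x_i+\bar x_i)^2}{2}+\sum_{m\text{ private}}x_m^2.$$
Its eigenvalues are $1$ and $1/\kappa$.

If the formula is satisfiable, give true literals the value $1$ and false literals the value $-1$. This shows that $C\le2v$.

In the other case, let $x$ be feasible in the definition of $C$, and let $V$ be the set of variables with $x_i\ge1$ and $\bar x_i\ge1$. Set each remaining variable so that its literal with coordinate at least $1$, if there is one, is true. This satisfies every clause that avoids $V$, so $5|V|\ge c_0u$. Each variable of $V$ contributes at least $2\kappa$. Hence $C\ge g:=2c_0\kappa v/3$.

Apply Lemma 3 with $\xi=1/10$, $\epsilon=1/(4\lceil g\rceil)$ and $v$ large. Since $\kappa(K)\le K^\beta$, choosing $K$ to be a sufficiently large polynomial in $v$ ensures $N=K-u\ge1000ug$. The two cases give, respectively,
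$$T^\star\ge\frac{N}{v\epsilon^2}\qquad\text{and}\qquad T^\star\le\frac{4.2}{c_0\kappa}\cdot\frac{N}{v\epsilon^2}.$$
An algorithm with ratio $c_0\kappa/10$ yields a $(c_0\kappa/5)$-planner by Theorem 1(b). This planner distinguishes the two cases, as in Appendix D.2. We may therefore take $c=c_0/10$. ∎

## E Proof of Theorem 6

Suppose that such an algorithm exists. We use it to find, in randomized polynomial time, the satisfying assignment $x^\star$ of any CNF formula that has exactly one. By Valiant and Vazirani (1986), this implies $\mathsf{NP}=\mathsf{RP}$. Let the formula have $u$ clauses and $v$ variables, with $v$ large.

**The instance.** Let $\Lambda$ be a set of assignments to the first $i$ variables that contains the prefix of $x^\star$. The arms form $L=v-i+1$ blocks. One block is $\Lambda$, and each later variable contributes a block consisting of its two values. There are three kinds of objectives:

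- for each clause, an arm has mean $1$ if it makes a literal of that clause true, and $0$ otherwise;
- for each block, its arms have mean $1$ and all others have mean $0$;
- for each arm, there is a private objective on which it has mean $1/2$ and all others have mean $0$.

We use this instance only when $|\Lambda|>K_0:=(u+v)^2$. In that case, $M\le2K$, $\lceil H_ML\rceil\le K/2$ and $K\le1.2|\Lambda|$.

The $L$ arms consistent with $x^\star$ form a set $S^\star$ with $\Phi(S^\star)=1/2$. Every other set of size $L$ either misses a block or encodes an assignment that falsifies a clause, and so has loss $1$. Hence $\Delta_{L,\min}=1/2$.

Choose an integer $\ell\ge4v$ and a rational $\delta\in[e^{-\ell-1},e^{-\ell}]$. For a sufficiently large, polynomially bounded $\ell$, the assumed guarantee gives $\mathbb E_\mu[\tau]\le K\ell/(96\epsilon^2)$.

**Optimal arms are returned or heavily sampled.** Let $n_1=\lfloor\ell/(8\epsilon^2)\rfloor$. For $a\in S^\star$, let $E_a$ be the event that the algorithm stops, omits $a$ from its output, and has pulled $a$ at most $n_1$ times.

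Obtain $\nu$ from $\mu$ by raising the mean of $a$ on its private objective by $2\epsilon$. Under $\nu$, the set $S^\star$ still has loss $1/2$, while every set omitting $a$ has loss at least $1/2+2\epsilon$. Thus $\mathbb P_\nu(E_a)\le\delta$.

The event $E_a$ depends on the rewards of arm $a$ only through the first $n_1$. The likelihood ratio of these rewards has second moment $e^{4\epsilon^2n_1}$ under $\nu$. By Cauchy–Schwarz,
$$\mathbb P_\mu(E_a)\le\sqrt{\delta\,e^{4\epsilon^2n_1}}\le e^{-\ell/4}.\tag{7}$$

**Shrinking the list.** Simulate the algorithm for at most $K\ell/(32\epsilon^2)$ pulls. By Markov's inequality, with probability at least $2/3-\delta\ge1/2$, it stops within this limit and returns at most $K/2$ arms. Repeat up to $v$ times until this happens, and give up if it never does.

In the successful run, at most $K/4$ arms are pulled more than $n_1$ times. Keep only those members of $\Lambda$ that were returned or were pulled more than $n_1$ times. At most $3K/4\le0.9|\Lambda|$ remain. By (7), the probability of giving up or of losing the prefix of $x^\star$ is at most $2^{-v}+ve^{-v}$.

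**Finding the assignment.** Start with the empty prefix. For $i=1,\ldots,v$, extend every member of $\Lambda$ by both values of variable $i$, and then shrink until $|\Lambda|\le K_0$. Since $0.9^7<1/2$, each extension needs at most seven shrinking steps, and all instances have polynomial size.

With probability at least $1-7v(2^{-v}+ve^{-v})\ge1/2$, the final list contains $x^\star$. Testing its members finds it. The cutoffs keep the running time polynomial on every input formula. ∎
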